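\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CalL}{\mathbb{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innerpro}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{On a short proof of the finite sample bound for regularized polynomial functional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holzleitner and Pereverzyev bounded the error of polynomial functional regression in terms of the effective dimension, for general source conditions and general regularization schemes. This note gives a short, self-contained proof of their theorem. The usual multiplicative comparison of the regularized covariance operator with its empirical version is replaced by an additive identity. For noise of finite variance, the proof needs only second moments and Markov's inequality. It also yields a wider range of regularization parameters and a better dependence on the confidence level.
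\end{abstract}
\end{frontmatter}

\section{Introduction}

In functional regression a response is predicted from an observed curve or image. Polynomial functional regression (PFR) takes the prediction to be a polynomial in that function. Its coefficients solve an ill-posed equation, so their estimation requires regularization. Holzleitner and Pereverzyev \cite[Theorem 1]{HP} bounded the estimation error and the excess risk of PFR for all regularization schemes of qualification at least $3/2$ and all operator monotone source conditions. Their analysis has since been extended to several regularization parameters \cite{GHMPP} and to functional responses \cite{GS}.

The earlier proofs of such bounds that we know share one central step. If $T$ is the uncentered covariance operator and $T_N$ its empirical version, they estimate
\begin{align}\label{eq:ratios}
\norm{(T+\lambda I)(T_N+\lambda I)^{-1}}
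\quad\text{or}\quad
\norm{(T+\lambda I)^{1/2}(T_N+\lambda I)^{-1/2}}.
\end{align}
In \cite{HP}, following \cite{GLZ,LMP}, the first norm is bounded by a concentration inequality and a second order decomposition, and the second is deduced from it by the Cordes inequality. In \cite{GS} a Neumann series replaces the decomposition. The related results \cite{DFH,LRRC} use Bernstein inequalities for self-adjoint operators. The elementary analysis of Mourtada and Rosasco \cite{MR} avoids \eqref{eq:ratios}, but it treats only Tikhonov regularization, holds in expectation, and has a bias term that saturates at order $\lambda$. The recent instance-wise bounds for spectral filters in \cite{KFBLW} assume independent sub-Gaussian coordinates, which polynomial features need not have.

The aim of this note is to show that \eqref{eq:ratios} can be dispensed with. We use only the identity
\[
(T+\lambda I)^{1/2}=(T+\lambda I)^{-1/2}(T_N+\lambda I)+D,
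\qquad D=(T+\lambda I)^{-1/2}(T-T_N).
\]
The Hilbert--Schmidt norm of $D$ is already of the order of the stochastic error that the theorem allows, so the terms containing $D$ can simply be added to that error. This has the following consequences:
\begin{itemize}
\item The two bounds of the theorem come from one estimate in one norm. No second order decomposition, Neumann series, Cordes inequality or operator Bernstein inequality is involved.
\item For noise of finite variance no exponential inequality is used. Under the Bernstein moment condition one classical inequality is used, and we include its proof.
\item The theorem holds for $\lambda\ge 1/(2N)$, whatever the effective dimension. The confidence factor in the excess risk drops from $\delta^{-2}\log^4(4/\delta)$ to $\delta^{-1}$ for the first noise model, and from $\log^6(4/\delta)$ to $\log^4(4/\delta)$ for the second.
\end{itemize}

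Several ingredients are borrowed. The operator $D$ and its second moment are standard \cite{CDV,GLZ}. We split the error as in \cite{LMP,HP} and condition on the inputs as in \cite{DFH,MR}. Part of the approximation error is also moved into the stochastic term in \cite{CDV,DFH,GS}, there in combination with a multiplicative comparison. Lemmas \ref{lem:tail} and \ref{lem:index} are known, and we prove them so that nothing has to be quoted. Our contribution is the additive treatment of both error terms in Lemmas \ref{lem:approx} and \ref{lem:prop}.

The next section fixes the setting, estimates two random variables that depend only on the inputs, and then proves the theorem.

\section{Setting and main result}

\subsection{Setting and assumptions}

Let $\I\subset\Real^d$ and $p\ge1$, and put $\CalL^2=\Real\oplus\bigoplus_{l=1}^pL^2(\I^l)$. With a random predictor $X\in L^2(\I)$ we associate the vector
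\[
\X=(1,\X_1,\dots,\X_p)\in\CalL^2,\qquad \X_l(s_1,\dots,s_l)=X(s_1)\cdots X(s_l).
\]
The polynomial with coefficients $u\in\CalL^2$ takes the value $\innerpro{u,\X}$ at $X$. Its risk for a scalar response $Y$ is $\mathcal{E}(u)=\EXP|Y-\innerpro{u,\X}|^2$. Norms without a subscript are Hilbert space norms or operator norms, $\norm{\cdot}_{\HS}$ is the Hilbert--Schmidt norm, and $x\otimes y$ is the operator $h\mapsto\innerpro{y,h}x$. All assumptions are taken from \cite{HP}.

\begin{assumption}\label{ass:bounded}
There is a $\kappa>0$ with $\norm{X}\le\kappa$ almost surely.
\end{assumption}

With $\tk=\sum_{l=0}^p\kappa^l>1$ this gives $\norm{\X}^2\le\sum_{l=0}^p\kappa^{2l}\le\tk^2-2\kappa$.

\begin{assumption}\label{ass:noise}
We have $Y=\innerpro{u^+,\X}+\varepsilon$, where $u^+\in\CalL^2$ and $\varepsilon$ is centered and independent of $X$. For some $\sigma,M>0$, either
\begin{align}\label{eq:noise1}
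\EXP|\varepsilon|^2\le\sigma^2,
\end{align}
or
\begin{align}\label{eq:noise2}
\EXP|\varepsilon|^m\le\tfrac12\,m!\,\sigma^2M^{m-2}\quad\text{for all integers }m\ge2.
\end{align}
\end{assumption}

The data are $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with associated vectors $\X^i$ and noise variables $\varepsilon_i$. The operators written $\mathbb{A}^*\mathbb{A}$ and $[\mathbb{A}^*\mathbb{A}]_N$ in \cite{HP} are
\[
T=\EXP(\X\otimes\X),\qquad T_N=\frac1N\sum_{i=1}^N\X^i\otimes\X^i .
\]
Both are non-negative, with trace at most $\tk^2-2\kappa$. We fix a regularization parameter with
\begin{align}\label{eq:range}
\frac1{2N}\le\lambda\le\tk^2
\end{align}
and write $B=T+\lambda I$ and $B_N=T_N+\lambda I$. By Assumption \ref{ass:noise},
\begin{align}\label{eq:onenorm}
\norm{B^{1/2}(u-u^+)}^2=\mathcal{E}(u)-\mathcal{E}(u^+)+\lambda\norm{u-u^+}^2,
\end{align}
so this one quantity controls both the excess risk and the estimation error. Below, $C$ denotes constants that do not depend on $N$, $\lambda$ or the confidence parameter $\delta\in(0,1)$.

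\subsection{Effective dimension and auxiliary estimates}

\begin{definition}
The effective dimension is $\N(\lambda)=\Tr(B^{-1}T)$. We abbreviate $\rho=\sqrt{\N(\lambda)/N}$.
\end{definition}

The first coordinate of $\X$ equals $1$. Hence $\norm{T}\ge1$ and
\begin{align}\label{eq:lower}
\N(\lambda)\ge\frac{\norm{T}}{\norm{T}+\lambda}\ge\frac1{1+\lambda}.
\end{align}
Put $D=B^{-1/2}(T-T_N)$ and $w_i=\norm{B^{-1/2}\X^i}/N$. The inputs will enter the error bounds only through
\[
\Delta=\norm{D}_{\HS}\qquad\text{and}\qquad W=\Big(\sum_{i=1}^Nw_i^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:design}
Under Assumption \ref{ass:bounded} and \eqref{eq:range}:
\begin{itemize}
\item[(a)] $\EXP W^2=\rho^2$ and $\EXP\Delta^2\le\tk^2\rho^2$;
\item[(b)] each of $\Delta$ and $W$ exceeds $9\tk^3\rho\log(4/\delta)$ with probability at most $\delta$.
\end{itemize}
\end{lemma}

Part (b) is needed only under \eqref{eq:noise2}. It rests on a crude form of the Hilbert space Bernstein inequality of Yurinsky and of Pinelis and Sakhanenko \cite{PS,Y}, which we prove by the classical expansion of even moments.

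\begin{lemma}\label{lem:tail}
Let $\xi_1,\dots,\xi_N$ be independent centered random vectors in a real separable Hilbert space, and let $\tau\ge0$. If $\sum_i\EXP\norm{\xi_i}^m\le m!\,\tau^m$ for all integers $m\ge2$, then $\norm{\sum_i\xi_i}\le2\tau\log(4/\delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The case $\tau=0$ is trivial, so by scaling let $\tau=1/2$. For $S=\sum_i\xi_i$, expand $\norm{S}^{2k}$ into the products $\innerpro{\xi_{i_1},\xi_{i_2}}\cdots\innerpro{\xi_{i_{2k-1}},\xi_{i_{2k}}}$. Given $m_1+\dots+m_N=2k$, there are $(2k)!/\prod_im_i!$ products in which each index $i$ occurs $m_i$ times. Such a product has mean zero if some $m_i$ equals $1$, and otherwise its mean is at most $\prod_i\EXP\norm{\xi_i}^{m_i}$. Dividing by $(2k)!$ and summing over $k\ge0$ gives
\[
\EXP\cosh\norm{S}\le\prod_{i=1}^N\Big(1+\sum_{m\ge2}\frac{\EXP\norm{\xi_i}^m}{m!}\Big)\le\exp\Big(\sum_{m\ge2}2^{-m}\Big)<2 .
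\]
Thus $\EXP e^{\norm{S}}\le4$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:design}]
(a) Since $\EXP\norm{B^{-1/2}\X}^2=\Tr(B^{-1}T)$, we have $\EXP W^2=\rho^2$. The independent operators $\eta_i=N^{-1}(B^{-1/2}\X^i)\otimes\X^i$ satisfy $\norm{\eta_i}_{\HS}\le\tk w_i$, and $D=\sum_i\xi_i$ with $\xi_i=\EXP\eta_i-\eta_i$. Therefore
\[
\EXP\Delta^2=\sum_i\EXP\norm{\xi_i}_{\HS}^2\le\sum_i\EXP\norm{\eta_i}_{\HS}^2\le\tk^2\rho^2.
\]

(b) By \eqref{eq:range} and \eqref{eq:lower}, $\N(\lambda)\ge1/(2\tk^2)$ and $w_i\le\tk/(N\sqrt\lambda)\le\tk\sqrt{2/N}\le2\tk^2\rho$. Hence $\norm{\xi_i}_{\HS}\le\tau:=4\tk^3\rho$, and so $\sum_i\EXP\norm{\xi_i}_{\HS}^m\le\tau^{m-2}\tk^2\rho^2\le\tau^m$. Lemma \ref{lem:tail} now bounds $\Delta$ by $8\tk^3\rho\log(4/\delta)$.

This argument used only independence and $\norm{\eta_i}\le\tk w_i$. It therefore applies to $\eta_i=w_ie_i$, where $(e_i)$ is the standard basis of $\Real^N$, and gives the same bound for $\norm{w-\EXP w}$ with $w=(w_1,\dots,w_N)$. Finally, $W=\norm{w}$ and $\norm{\EXP w}\le\rho$.
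\end{proof}

\subsection{Statement and proof of main result}

\begin{definition}
A family of functions $g_\lambda$ is a regularization scheme of qualification at least $3/2$ if there are constants $\gamma_{-1},\gamma_0,\gamma_q$ and $q\ge3/2$ such that, with $r_\lambda(t)=1-tg_\lambda(t)$,
\[
|g_\lambda(t)|\le\gamma_{-1}/\lambda,\qquad|r_\lambda(t)|\le\gamma_0,\qquad|r_\lambda(t)|\,t^q\le\gamma_q\lambda^q
\]
for $0<t,\lambda\le\tk^2$. The associated estimator is $u^N_\lambda=g_\lambda(T_N)\,\frac1N\sum_{i=1}^NY_i\X^i$.
\end{definition}

The vectors $\X^i$ are orthogonal to the kernel of $T_N$, so we may set $g_\lambda(0)=0$. We shall use only the bounds
\begin{align}\label{eq:filter}
|g_\lambda(t)|\le\frac{\gamma}{t+\lambda},\qquad|r_\lambda(t)|\le\gamma\Big(\frac{\lambda}{t+\lambda}\Big)^{3/2}
\end{align}
on the spectrum of $T_N$, where $\gamma=\max\{1+\gamma_0+\gamma_{-1},\sqrt8\gamma_0,\sqrt8\gamma_q\}$. The first follows from $tg_\lambda(t)=1-r_\lambda(t)$. For the second, use $|r_\lambda(t)|\le\gamma_0$ if $0<t\le\lambda$ and $|r_\lambda(t)|\le\gamma_q(\lambda/t)^{3/2}$ if $t>\lambda$.

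\begin{assumption}\label{ass:source}
We have $u^+=\varphi(T)v^+$ with $v^+\in\CalL^2$ and an operator monotone index function $\varphi$. That is, $\varphi$ is continuous and non-decreasing on $[0,\tk^2]$, $\varphi(0)=0$, and $0\preceq F\preceq G\preceq\tk^2I$ implies $\varphi(F)\preceq\varphi(G)$ for self-adjoint operators $F,G$.
\end{assumption}

This assumption is used only through the following estimate, known from \cite{MP,LMP}. We obtain it by the classical device of testing monotonicity on $2\times2$ matrices.

\begin{lemma}\label{lem:index}
Under Assumptions \ref{ass:bounded} and \ref{ass:source}, $\norm{B^{-1}u^+}\le C\varphi(\lambda)/\lambda$.
\end{lemma}

\begin{proof}
It suffices to show that $\varphi(t)/(t+\lambda)\le C\varphi(\lambda)/\lambda$ for $0\le t\le\tk^2-2\kappa$. For $t\le\lambda$ this is clear. For $t>\lambda$, choose $z\in\Real^2$ with $\norm{z}^2=t$ and $z_2^2=2\kappa\lambda/\tk^2$. Then $z_1^2/\tk^2+z_2^2/\lambda\le1$, so the Cauchy--Schwarz inequality gives $z\otimes z\preceq\diag(\tk^2,\lambda)$. Applying $\varphi$ yields
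\[
\frac{\varphi(t)}{t}\,z\otimes z\preceq\diag\big(\varphi(\tk^2),\varphi(\lambda)\big).
\]
The lower right entries show that $\varphi(t)/t\le\tk^2\varphi(\lambda)/(2\kappa\lambda)$.
\end{proof}

We now split the error. Assumption \ref{ass:noise} gives $\frac1N\sum_iY_i\X^i=T_Nu^++\frac1N\sum_i\varepsilon_i\X^i$, and hence
\begin{align}\label{eq:split}
B^{1/2}(u^N_\lambda-u^+)=-B^{1/2}b+\sum_{i=1}^N\varepsilon_ia_i,
\end{align}
where $b=r_\lambda(T_N)u^+$ and $a_i=N^{-1}B^{1/2}g_\lambda(T_N)\X^i$. The two terms are the approximation error and the propagation error. Both are handled by the identity
\begin{align}\label{eq:key}
B=B_N+B^{1/2}D=B_N+D^*B^{1/2},
\end{align}
which restates the definition of $D$. The next two lemmas are deterministic.

\begin{lemma}\label{lem:approx}
The approximation error satisfies $\norm{B^{1/2}b}\le\gamma\lambda^{3/2}\norm{B^{-1}u^+}+2\gamma\norm{u^+}\Delta$.
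\end{lemma}

\begin{proof}
By \eqref{eq:key}, $\norm{B^{1/2}b}^2=\norm{B_N^{1/2}b}^2+\innerpro{Db,B^{1/2}b}$. For non-negative numbers, $x^2\le y^2+xz$ implies $x\le y+z$. Hence
\[
\norm{B^{1/2}b}\le\norm{B_N^{1/2}b}+\norm{Db}\le\norm{B_N^{1/2}b}+\gamma\norm{u^+}\Delta .
\]
Again by \eqref{eq:key}, $u^+=B_NB^{-1}u^++D^*B^{-1/2}u^+$. Apply $B_N^{1/2}r_\lambda(T_N)$ to both sides and use \eqref{eq:filter} to get
\[
\norm{B_N^{1/2}b}\le\gamma\lambda^{3/2}\norm{B^{-1}u^+}+\gamma\sqrt\lambda\,\Delta\norm{B^{-1/2}u^+}.
\]
The claim follows because $\sqrt\lambda\,\norm{B^{-1/2}u^+}\le\norm{u^+}$.
\end{proof}

\begin{lemma}\label{lem:prop}
The quantity $V=(\sum_i\norm{a_i}^2)^{1/2}$ satisfies $V\le\gamma(W+\Delta)$.
\end{lemma}

\begin{proof}
Every bounded operator $F$ satisfies $\sum_i\norm{F\X^i}^2=N\Tr(FT_NF^*)=N\norm{FT_N^{1/2}}_{\HS}^2$. Thus
\[
\sqrt N\,V=\norm{B^{1/2}g_\lambda(T_N)T_N^{1/2}}_{\HS},\qquad\sqrt N\,W=\norm{B^{-1/2}T_N^{1/2}}_{\HS}.
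\]
By \eqref{eq:key}, $B^{1/2}=B^{-1/2}B_N+D$. Since functions of $T_N$ commute,
\[
B^{1/2}g_\lambda(T_N)T_N^{1/2}=B^{-1/2}T_N^{1/2}\,\big[B_Ng_\lambda(T_N)\big]+D\,\big[g_\lambda(T_N)T_N^{1/2}\big].
\]
By \eqref{eq:filter}, the two brackets have operator norms at most $\gamma$ and $\gamma/(2\sqrt\lambda)$. Hence $V\le\gamma W+\gamma\Delta/(2\sqrt{N\lambda})$, and $2\sqrt{N\lambda}\ge1$ by \eqref{eq:range}.
\end{proof}

It remains to insert the estimates for $\Delta$ and $W$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:bounded}--\ref{ass:source} hold, let the regularization scheme have qualification at least $3/2$, and let $1/(2N)\le\lambda\le\tk^2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\norm{u^+-u^N_\lambda}&\le C\,P(\delta)\left(\varphi(\lambda)+\sqrt{\frac{\N(\lambda)}{N\lambda}}\right),\\
\mathcal{E}(u^N_\lambda)-\mathcal{E}(u^+)&\le C\,Q(\delta)\left(\lambda\varphi(\lambda)^2+\frac{\N(\lambda)}{N}\right).
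\end{align*}
Here $P(\delta)=\delta^{-1/2}$ under \eqref{eq:noise1}, $P(\delta)=\log^2(4/\delta)$ under \eqref{eq:noise2}, and $Q=P^2$. The constant $C$ depends only on $\kappa$, $p$, $\gamma$, $\norm{u^+}$, $\norm{v^+}$ and the noise constants.
\end{theorem}

\begin{proof}
Let $Z=\norm{B^{1/2}(u^N_\lambda-u^+)}$. By \eqref{eq:onenorm}, both bounds follow from
\begin{align}\label{eq:goal}
Z\le C\,P(\delta)\big(\sqrt\lambda\,\varphi(\lambda)+\rho\big).
\end{align}
From \eqref{eq:split} and Lemmas \ref{lem:index}--\ref{lem:prop} we have
\begin{align}\label{eq:master}
Z\le C\big(\sqrt\lambda\,\varphi(\lambda)+\Delta\big)+\Big\lVert\sum_i\varepsilon_ia_i\Big\rVert,\qquad V\le\gamma(W+\Delta).
\end{align}
Conditionally on $X_1,\dots,X_N$, the vectors $a_i$ are fixed and the $\varepsilon_i$ are independent and centered.

Under \eqref{eq:noise1} this gives $\EXP\norm{\sum_i\varepsilon_ia_i}^2\le\sigma^2\,\EXP V^2$. By \eqref{eq:master} and Lemma \ref{lem:design}(a),
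\[
\EXP Z^2\le C\big(\lambda\varphi(\lambda)^2+\rho^2\big),
\]
and Markov's inequality yields \eqref{eq:goal}.

Under \eqref{eq:noise2}, note that $\sum_i\norm{a_i}^m\le V^m$ for $m\ge2$. So Lemma \ref{lem:tail} applies conditionally to $\xi_i=\varepsilon_ia_i$, with $\tau=\max\{\sigma,M\}V$. Put $L=\log(12/\delta)$. Together with Lemma \ref{lem:design}(b) we find that each of the inequalities
\[
\Big\lVert\sum_i\varepsilon_ia_i\Big\rVert\le CVL,\qquad\Delta\le C\rho L,\qquad W\le C\rho L
\]
fails with probability at most $\delta/3$. When all three hold, \eqref{eq:master} gives $Z\le C(\sqrt\lambda\,\varphi(\lambda)+\rho L^2)$. Since $L\le2\log(4/\delta)$, this implies \eqref{eq:goal}.
\end{proof}

The rates of \cite[Corollary 1]{HP} follow for every sample size.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $\varphi(t)=t^r$ with $0\le r\le1$, and let $\N(\lambda)\le C_0\lambda^{-\theta}$ for some $\theta\ge0$ and all $\lambda>0$. For $\lambda=N^{-1/(2r+\theta+1)}$, with probability at least $1-\delta$,
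\[
\norm{u^+-u^N_\lambda}\le C\,P(\delta)\,N^{-\frac{r}{2r+\theta+1}},\qquad
\mathcal{E}(u^N_\lambda)-\mathcal{E}(u^+)\le C\,Q(\delta)\,N^{-\frac{2r+1}{2r+\theta+1}}.
\]
\end{corollary}

\begin{proof}
This $\lambda$ lies in $[1/N,1]$ and satisfies $\N(\lambda)/N\le C_0\lambda^{2r+1}$. For $r=0$ the function $\varphi\equiv1$ is not an index function, but the conclusion of Lemma \ref{lem:index} holds trivially, so the proof of the theorem still applies.
\end{proof}

We close with two remarks on the scope of the result.

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1]{HP}. The latter is derived from \cite[Lemma 12]{HP} and thus concerns $\lambda^*\le\lambda\le\norm{T}$, where $\N(\lambda^*)=N\lambda^*$. The bound \eqref{eq:lower} holds for every $\lambda>0$, so in that range $N\lambda\ge\N(\lambda)\ge1/(1+\lambda)$. This forces $N\lambda\ge1/2$, and \eqref{eq:range} is satisfied. Since $\log(4/\delta)>1$, our confidence factors are never larger than those of \cite{HP}:
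\[
\begin{array}{c|cc|cc}
 & P\text{ in \cite{HP}} & P\text{ here} & Q\text{ in \cite{HP}} & Q\text{ here}\\ \hline
\text{noise \eqref{eq:noise1}} & \delta^{-1}\log(4/\delta) & \delta^{-1/2} & \delta^{-2}\log^4(4/\delta) & \delta^{-1}\\
\text{noise \eqref{eq:noise2}} & \log^2(4/\delta) & \log^2(4/\delta) & \log^6(4/\delta) & \log^4(4/\delta)
\end{array}
\]
\end{remark}

\begin{remark}
The range of $\lambda$ is not repeated in the statement of \cite[Theorem 1]{HP}, but some lower bound on $\lambda$ is necessary. Take $p=1$, $\I=[0,1]$, $N=2$, $u^+=0$ and $\varphi(t)=t$. Let $X$ be the constant function with a value $\zeta$ uniform on $[-1,1]$, and let $\varepsilon$ be a fair random sign, so that \eqref{eq:noise2} holds.

As $\lambda\to0$, the two-step iterated Tikhonov estimator tends almost surely to the line through the two data points. Its slope is $\beta=(\varepsilon_1-\varepsilon_2)/(\zeta_1-\zeta_2)$, and its excess risk is at least $\beta^2/3$. For $\delta<1/2$, the event $\{\varepsilon_1\ne\varepsilon_2,\ |\zeta_1-\zeta_2|<4\delta\}$ has probability $2\delta(1-\delta)>\delta$. For small $\lambda$ the excess risk therefore exceeds $1/(12\delta^2)$ with probability greater than $\delta$, while $\lambda\varphi(\lambda)^2+\N(\lambda)/N\le2$. Hence no bound with a polylogarithmic factor $Q(\delta)$ can hold for all $\lambda>0$.
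\end{remark}

\end{document}
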